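\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust TD Learning with Corrupted Markovian Data:\\
A Short Proof and a Sharper Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning estimates the value of a policy from a single
trajectory, and a few corrupted rewards can ruin the estimate. Maity and Mitra
proved that their \texttt{Robust-TD} algorithm has mean-square error
$\tilde O(\bar\tau_{mix}/T)+O(\epsilon)$ after $T$ steps, where
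$\bar\tau_{mix}$ is a mixing time and $\epsilon$ is the corruption probability.
We give a short, elementary proof of this theorem. The main observation is that
corruption and Markovian dependence need no separate treatment: each moves the
conditional law of a sample slightly in total variation, and median-of-means
tolerates any such change. A single scalar recursion then gives both stability
and convergence of the iterates. The proof also improves both terms of the bound
by a factor of the feature dimension, and it allows any initial state.
\end{abstract}

\section{Introduction}

Policy evaluation asks for the discounted return of a fixed policy in an unknown
environment. The standard method is TD learning \citep{sutton}. With linear
function approximation, its convergence was proved by \citet{tvr}, and rates
under Markovian sampling by \citet{bhandari} and \citet{srikant}. These results
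assume that the rewards can be trusted. \citet{mm} let an adversary replace each
reward with probability $\epsilon$, and allowed the clean rewards to be
heavy-tailed. Their main theorem (Theorem~3 of their paper) shows that a variant
called \texttt{Robust-TD} retains the usual rate, up to an additive error of
order $\epsilon$.

\textbf{Motivation.} The original proof has two long parts. The first analyzes a
median-of-means estimator. It couples the trajectory to an independent sequence,
counts corruptions with Bernstein's inequality, and applies Hoeffding's
inequality to a random number of clean buckets. The second analyzes the
iterates, through a pathwise growth estimate, a drift lemma, and a four-term
decomposition of the Markovian bias. This leads to our question:

\emph{How much of this machinery does the theorem need?}

\textbf{Our Contributions.} We prove the theorem for the same algorithm,
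step-size, and conditions on the horizon. Beyond elementary probability, the only
result we import is the textbook fact that a Markov chain mixes geometrically.

$\bullet$ \textbf{One argument for corruption and dependence.}
Theorem~\ref{thm:mom} shows that median-of-means works whenever each sample,
given the past, is close in total variation to a fixed law. Its proof uses only
the inequalities of Chebyshev and Markov. It constructs no coupling and never
counts corrupted samples.

$\bullet$ \textbf{One recursion for the iterates.} We measure the Markovian bias
against the largest second moment that occurs during the run. The resulting
recursion bounds that same quantity, so no separate growth or stability estimate
is needed.

$\bullet$ \textbf{A sharper bound.} Since only second moments enter, the factor
$K$ (the number of features) in the original bound disappears; see
Theorem~\ref{thm:main}. The chain also need not start in stationarity.

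\textbf{Related Work.} We know of no proof of the theorem other than that of
\citet{mm}. Their later work \citep{mmq,mmbatch} concerns tabular $Q$-learning.
We keep their overall plan, which is to bound the mean-square error of the robust
estimate and insert it into a recursion for the squared error.

Median-of-means goes back to \citet{ny}; see the survey of \citet{lm}. Its
resistance to outliers is studied by \citet{ll}, \citet{laforgue}, and
\citet{dejuan}. \citet{lo} treat mixing data by coupling, and \citet{lovas} treat
corrupted mixing data using an inequality of Rio. It is classical that Huber
contamination is a perturbation in total variation \citep{huber}. Replacing
samples one at a time, and summing variances over coordinates, are also standard
devices. Our point is that a condition on \emph{conditional} laws covers
corruption and dependence at once.

Conditioning one mixing time into the past is taken from \citet{bhandari} and
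\citet{srikant}. The closest predecessor of our recursion is the simple analysis
of \citet{mitra}, who controls the bias of uncorrupted TD by a uniform bound on
second moments. That bound is proved by induction, with a pathwise base case.
Lemma~\ref{lem:rec} adapts his idea; using the actual maximum removes the
induction and its base case. \citet{lee25,lee26} give related self-bounding
inductions, the latter through the Poisson equation.

\section{Model and Problem Formulation}

Throughout, $\norm{\cdot}$ is the Euclidean norm or its operator norm, and $\log$
is the natural logarithm. The total variation distance is
$D_{TV}(\nu,\nu')=\sup_F|\nu(F)-\nu'(F)|$.

\textbf{The Policy Evaluation Problem.} A fixed policy induces a Markov chain
$(s_t)$ on a finite set, with transition matrix $P$.

\begin{assumption}\label{ass:mc}
$P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution, and put
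\[
d_{mix}(t)=\max_s D_{TV}(P^t(s,\cdot),\pi),\qquad
\tmix=\min\{t\ge1: d_{mix}(t)\le 1/4\}.
\]
The clean reward in state $s$ has law $\mc D(\cdot|s)$, with mean at most
$\bar r$ in absolute value and variance at most $\rho^2$. We write
$\sigma_1=\max\{1,\bar r,\rho\}$. The discount factor is $\gamma\in(0,1)$.

\textbf{Linear Function Approximation.} Each state has a feature vector
$\phi(s)\in\mathbb R^K$ with $\norm{\phi(s)}\le1$. The matrix
$\sum_s\pi(s)\phi(s)\phi(s)^\top$ has smallest eigenvalue $\omega>0$, and we set
$\beta=\omega(1-\gamma)\in(0,1)$. Define
\[
A_t=\phi(s_t)\bigl(\gamma\phi(s_{t+1})-\phi(s_t)\bigr)^\top,
\]
and let $\bar A$ be its mean when $s_t\sim\pi$. Let $\bar b=\E[\phi(s)r]$, where
$s\sim\pi$ and $r\sim\mc D(\cdot|s)$. The goal is to estimate the TD fixed point
$\theta^*=-\bar A^{-1}\bar b$.

\textbf{The Corrupted Reward Model.} Fix $\epsilon\in[0,1/2)$. Let $\mc H_t$ be
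the history consisting of $s_0,\dots,s_t$ and the observed rewards
$\tilde r_0,\dots,\tilde r_{t-1}$. Given $\mc H_t$, the next state and reward are
drawn independently:
\[
s_{t+1}\sim P(s_t,\cdot),\qquad
\tilde r_t\sim(1-\epsilon)\,\mc D(\cdot|s_t)+\epsilon\,\mc Q_t .
\]
The adversary's law $\mc Q_t$ is arbitrary and may depend on $\mc H_t$.

\section{Robust Markovian Mean Estimation}

\textbf{The Setting.} Let $Y_1,\dots,Y_n$ be real random variables. Fix $L$
disjoint buckets of $M\ge1$ indices each. The median-of-means estimate $\hat\mu$
is a median of the $L$ bucket averages.

\begin{theorem}[\textbf{Performance of Median-of-Means}]\label{thm:mom}
Let $\nu$ be a law with mean $\bar f$ and variance $v$. Suppose that for every
$k\ge2$, the conditional law of $Y_k$ given $Y_1,\dots,Y_{k-1}$ is almost surely
within total variation distance $1/(10M)$ of $\nu$. Then
\[
\mathbb P\left(|\hat\mu-\bar f|^2>\frac{10v}{M}\right)\le 3e^{-L/5}.
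\]
\end{theorem}

\textbf{Discussion.} The samples themselves need not have any moments, and the
cause of their departure from $\nu$ is irrelevant. For corrupted Markovian
samples taken $\tau$ steps apart, the distance is at most
$\epsilon+d_{mix}(\tau)$. Dependence therefore acts as a small amount of extra
corruption. The proof is in Appendix~\ref{app:mom}.

\section{Robust TD Learning Algorithm}

We recall the \texttt{Robust-TD} algorithm of \citet{mm}. It takes a horizon $T$,
a burn-in time $\bar T$, a step-size $\alpha$, and a deterministic $\theta_0$. It
keeps $\theta_t=\theta_0$ for $t\le\bar T+1$. At each time $\bar T<t<T$ it
performs three operations.

$\bullet$ \textbf{Estimating $\bar b$.} With $N=t+1$ and $\delta=1/(KT^2)$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\lceil\tmix\log_2(6N/\delta)\rceil,\qquad n=\lfloor t/\tau\rfloor+1,\\
L=\Bigl\lceil 12\epsilon n+128\log\frac{24}{\delta}
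+\frac{256}{7}\log\frac N\delta\Bigr\rceil,\qquad M=\lfloor n/L\rfloor .
\end{gathered}
\end{equation}
Retain the $n$ vectors $\phi(s_k)\tilde r_k$ with $k=0,\tau,\dots,(n-1)\tau$. Let
$\check b_t$ be their coordinate-wise median-of-means, with $L$ buckets of size
$M$. This is the estimator that \citet{mm} call \texttt{RUMEM}. It is undefined
when $L>n$, and in that case we take $\check b_t=0$.

$\bullet$ \textbf{Thresholding.} For a universal constant $C$, let
\[
\ell=\log(12KT^3),\qquad
G_t=C\sqrt K\,\sigma_1\bigl(\sqrt\epsilon+2\ell\sqrt{\tmix/t}\bigr).
\]
Set $\hat b_t=\check b_t$ if $\norm{\check b_t}\le G_t+\sigma_1$. Otherwise reset
the estimate to $\hat b_t=0$.

$\bullet$ \textbf{Updating.} Set
$\theta_{t+1}=\theta_t+\alpha(A_t\theta_t+\hat b_t)$.

\section{Main Results}

The theorem involves a second mixing time, which concerns only the matrices $A_t$.

\begin{definition}\label{def:mix}
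Let $\tau'$ be the least $t\ge1$ such that
$\norm{\E[A_k\mid s_0,s_1]-\bar A}\le\alpha$ for all $k\ge t$ and all initial
transitions $(s_0,s_1)$.
\end{definition}

Write $\bar\tau_{mix}=\max\{\tau',\tmix\}$, $d_t=\norm{\theta_t-\theta^*}^2$, and
$\sigma=\max\{\norm{\theta^*},\norm{\theta_0},\sigma_1\}$.

\begin{theorem}[\textbf{Performance of \texttt{Robust-TD}}]\label{thm:main}
Let Assumption~\ref{ass:mc} hold, and let $s_0$ have any distribution. Fix
constants $C\ge50$, $c_1\ge64$, and $c_2\ge1100$. If $T\ge2$ and
\[
\alpha=\frac{4\log T}{\beta T},\qquad
\bar T=\lceil c_1\tmix\log^2(KT)\rceil,\qquad
T\ge\max\Bigl\{\bar T+\tau',\ \frac{c_2\tau'\log T}{\beta^2}\Bigr\},
\]
then
\begin{equation}\label{eq:main}
\E[d_T]\le\frac{C^2\sigma^2}{\beta^2T}
\bigl(41\,\bar T\log^2T+8400\,\tau'\log T\bigr)
+\frac{10C^2\sigma_1^2\epsilon}{\beta^2}.
\end{equation}
In particular, with $G=1/(\omega^2(1-\gamma)^2)$,
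\begin{equation}\label{eq:order}
\E[d_T]\le\tilde O\Bigl(\frac{\bar\tau_{mix}\sigma^2G}{T}\Bigr)
+O(\epsilon\sigma_1^2G).
\end{equation}
\end{theorem}

\textbf{Discussion.} Theorem~3 of \citet{mm} is \eqref{eq:order} with the larger
value $G=K/(\omega^2(1-\gamma)^2)$, under the extra hypothesis $s_0\sim\pi$. In
our bound the dimension enters only through logarithms and through $\omega$ and
$\sigma$. The original proof also uses $\epsilon\le1/192$ and $\bar T\le T/4$,
although the statement does not list these conditions. We need neither. The
original bound does not depend on our convention for $L>n$ or on our choice
$C\ge50$; see the end of Appendix~\ref{app:main}.

\textbf{Proof Sketch for Theorem~\ref{thm:main}.} There are two lemmas, both under
the hypotheses of the theorem. The first applies Theorem~\ref{thm:mom} to each
coordinate. The variances of the coordinates sum to at most $2\sigma_1^2$, which
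is why no factor $K$ appears.

\begin{lemma}[\textbf{Estimation Error}]\label{lem:est}
Let $B=5C^2\sigma_1^2$. For $\bar T<t<T$,
\[
\E\norm{\hat b_t-\bar b}^2\le B\,(\epsilon+\bar T/t).
\]
\end{lemma}

For the second, let $\Lambda^2$ be the largest of the numbers
\[
\E\norm{\theta_t}^2,\quad \E[d_t]\quad(0\le t\le T),
\qquad\text{and}\qquad \E\norm{\hat b_t}^2\quad(\bar T<t<T).
\]
It is finite, because each $\hat b_t$ is bounded and there are finitely many steps.

\begin{lemma}[\textbf{One-Step Recursion}]\label{lem:rec}
For $\bar T<t<T$,
\[
\E[d_{t+1}]\le(1-\alpha\beta)\E[d_t]
+\frac\alpha\beta\,\E\norm{\hat b_t-\bar b}^2
+\bigl(59\alpha^2\tau'+8\alpha\mathbf 1_{\{t<\tau'\}}\bigr)\Lambda^2 .
\]
\end{lemma}

Unrolling this recursion bounds every $\E[d_t]$ by known quantities plus a small
multiple of $\Lambda^2$. Taking the maximum over $t$ bounds $\Lambda^2$, and taking
$t=T$ gives the theorem. The complete proofs are in Appendix~\ref{app:main}.

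\section{Conclusion and Future Work}

The guarantee for \texttt{Robust-TD} rests on two facts. Median-of-means tolerates
small changes to the conditional law of each sample, and the TD recursion
tolerates any input error that is small in mean square. Theorem~\ref{thm:mom} uses
no Markov structure, so it may also be useful when the policy changes slowly over
time. We have not tried to optimize the constants or the dependence on $\omega$.

\appendix

\section{Useful Results}

Since $\norm{\phi(s)}\le1$, we have $\norm{A_t}\le2$, $\norm{\bar A}\le2$, and
$\norm{\bar b}\le\sigma_1$. Next we recall a standard inequality
\citep{tvr,bhandari}. For a stationary transition $(s,s')$ and
$x\in\mathbb R^K$, the variables $U=\ip{\phi(s)}{x}$ and $U'=\ip{\phi(s')}{x}$
have the same law. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\ip{x}{\bar Ax}=\gamma\E[UU']-\E[U^2]\le-(1-\gamma)\E[U^2]\le-\beta\norm x^2 .
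\end{equation}
Averaging over $s_1$ in Definition~\ref{def:mix} and using the Markov property gives
\begin{equation}\label{eq:lag}
\norm{\E[A_t\mid\mc H_{t-\tau'}]-\bar A}\le\alpha\qquad(t\ge\tau').
\end{equation}
Finally, a finite irreducible aperiodic chain satisfies \citep[Section~4.5]{lp}
\begin{equation}\label{eq:mix}
d_{mix}(t)\le2^{-\lfloor t/\tmix\rfloor}\qquad(t\ge0).
\end{equation}

\section{Analysis of Median-of-Means: Proof of Theorem~\ref{thm:mom}}
\label{app:mom}

Call a bucket \emph{bad} if its average is farther than $\sqrt{10v/M}$ from
$\bar f$. We reveal the samples one at a time. Let $p_j(k)$ be the probability,
given $Y_1,\dots,Y_k$, that bucket $j$ would be bad if $Y_{k+1},\dots,Y_n$ were
replaced by fresh independent draws from $\nu$. Put
\[
q_j(k)=p_j(k)+\frac{\#\{\text{indices in bucket $j$ that exceed $k$}\}}{10M}.
\]
By Chebyshev's inequality, $q_j(0)\le\frac1{10}+\frac1{10}=\frac15$. At the other
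end, $q_j(n)$ is the indicator that bucket $j$ is bad.

Revealing $Y_k$ changes $q_j$ only if bucket $j$ contains $k$. In that case, given
the earlier samples, $p_j(k)$ is a $[0,1]$-valued function of $Y_k$ whose average
under $\nu$ is $p_j(k-1)$. For $k\ge2$, the hypothesis thus bounds its conditional
mean by $p_j(k-1)+1/(10M)$. The second term of $q_j$ falls by exactly $1/(10M)$, so
$q_j$ does not increase in conditional mean. Since at most one factor changes at
each step, the product
\[
Z_k=\prod_{j=1}^L\bigl(1+3q_j(k)\bigr)
\]
satisfies $\E[Z_n]\le\E[Z_1]$. All but at most one of the factors of $Z_1$ are at
most $8/5$, and the remaining one is at most $4.3$. Hence $\E[Z_n]\le3(8/5)^L$.

If $|\hat\mu-\bar f|^2>10v/M$, then at least $L/2$ buckets are bad, and so
$Z_n\ge4^{L/2}=2^L$. By Markov's inequality, this has probability at most
$3(4/5)^L\le3e^{-L/5}$. \qed

\section{Convergence Analysis for \texttt{Robust-TD}: Proof of
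Theorem~\ref{thm:main}}\label{app:main}

The conditions of the theorem give $T\ge1100\log T>12$, and hence
$\ell\le4\log(KT)$. They therefore imply
\begin{equation}\label{eq:cond}
4\tmix\ell^2\le\bar T,\qquad \alpha\beta<1,\qquad
\kappa:=\frac{\alpha\tau'}{\beta}=\frac{4\tau'\log T}{\beta^2T}\le\frac1{275}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
Put $u=\epsilon+4\tmix\ell^2/t$. By \eqref{eq:cond}, it suffices to prove the bound
$Bu$. From \eqref{eq:par} and $N\le T$, we have $\tau\le\tmix\ell/\log2$,
$n\ge t/\tau$, and $L\le12\epsilon n+165\ell$. These bounds and the definition of
$G_t$ give
\begin{equation}\label{eq:u}
L/n\le60u,\qquad C^2K\sigma_1^2u\le G_t^2\le2C^2K\sigma_1^2u .
\end{equation}
If $L>n$, then $\hat b_t=0$, and the squared error is at most
$\sigma_1^2\le60\sigma_1^2u\le Bu$. So assume $L\le n$, which gives $M\ge n/(2L)$.

\textbf{Step 1: The hypothesis of Theorem~\ref{thm:mom}.} Let $\nu_i$ be the law of
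$[\phi(s)]_i\,r$ for $s\sim\pi$ and $r\sim\mc D(\cdot|s)$. Its mean is
$[\bar b]_i$. Its variance $v_i$ satisfies
$\sum_iv_i\le\E[\norm{\phi(s)}^2r^2]\le2\sigma_1^2$.

Consider the law of the pair $(s_{k+\tau},\tilde r_{k+\tau})$ given $\mc H_k$ and
$\tilde r_k$. Making the reward clean moves this law by at most $\epsilon$ in total
variation. Changing the law of the state from $P^\tau(s_k,\cdot)$ to $\pi$ then
moves it by at most $d_{mix}(\tau)$, which is at most $1/(3N)$ by \eqref{eq:mix}.
So the $i$-th coordinate of each retained sample after the first has, given its
predecessors, a law within $\epsilon+1/(3N)$ of $\nu_i$. As $M\le n/L$, $n\le N$,
and $L\ge\max\{12\epsilon n,20\}$,
\[
M\Bigl(\epsilon+\frac1{3N}\Bigr)\le\frac1{12}+\frac1{60}=\frac1{10}.
\]

\textbf{Step 2: The mean-square error.} Apply Theorem~\ref{thm:mom} to each
coordinate. Since $L\ge128\log(24/\delta)$, the total failure probability is at
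most $3Ke^{-L/5}\le K\delta^2\le1/(KT)$. If no coordinate fails, then by
\eqref{eq:u} and $C\ge50$,
\[
\norm{\check b_t-\bar b}^2\le\frac{10}{M}\sum_iv_i
\le40\sigma_1^2\,\frac Ln\le2400\sigma_1^2u\le G_t^2 .
\]
In this case $\norm{\check b_t}\le G_t+\sigma_1$, so $\hat b_t=\check b_t$. In
every case, thresholding ensures $\norm{\hat b_t-\bar b}\le G_t+2\sigma_1$. Using
\eqref{eq:u} and $1/T\le u$, we conclude that
\[
\E\norm{\hat b_t-\bar b}^2\le2400\sigma_1^2u+\frac{2G_t^2+8\sigma_1^2}{KT}
\le(2408+4C^2)\sigma_1^2u\le Bu .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rec}}]
Write $e_t=\theta_t-\theta^*$ and $\Delta_t=A_t-\bar A$, so that
$\norm{\Delta_t}\le4$. By the definition of $\Lambda$, every increment
$\theta_{k+1}-\theta_k$ has $L^2$ norm at most $3\alpha\Lambda$. Since
$\bar A\theta^*=-\bar b$, the update reads
\[
e_{t+1}=e_t+\alpha\bigl(\bar Ae_t+(\hat b_t-\bar b)+\Delta_t\theta_t\bigr).
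\]
Expand the square, and use \eqref{eq:drift} together with
$2\ip xy\le\beta\norm x^2+\norm y^2/\beta$. This gives
\begin{equation}\label{eq:square}
\E[d_{t+1}]\le(1-\alpha\beta)\E[d_t]+\frac\alpha\beta\,\E\norm{\hat b_t-\bar b}^2
+9\alpha^2\Lambda^2+2\alpha\,\E\ip{e_t}{\Delta_t\theta_t}.
\end{equation}
Let $j=\max\{t-\tau',0\}$ and $h=\theta_t-\theta_j$. Then $h$ has $L^2$ norm at
most $3\alpha\tau'\Lambda$, and
\[
\ip{e_t}{\Delta_t\theta_t}
=\ip{e_j}{\Delta_t\theta_j}+\ip{e_j}{\Delta_th}+\ip{h}{\Delta_t\theta_t}.
\]
By Cauchy--Schwarz, each of the last two terms has mean at most
$12\alpha\tau'\Lambda^2$, and the first has mean at most $4\Lambda^2$. If
$t\ge\tau'$, then \eqref{eq:lag} improves $4\Lambda^2$ to $\alpha\Lambda^2$,
because $\theta_j$ is determined by $\mc H_j$. Thus
$\E\ip{e_t}{\Delta_t\theta_t}\le
(25\alpha\tau'+4\cdot\mathbf 1_{\{t<\tau'\}})\Lambda^2$.
Substituting into \eqref{eq:square} proves the lemma.
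\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Insert Lemma~\ref{lem:est} into Lemma~\ref{lem:rec}, and unroll from
$d_{\bar T+1}=d_0\le4\sigma^2$. For the terms that are constant in time, the
geometric weights sum to at most $1/(\alpha\beta)$. For the other two, bound each
weight by $1$, and use $\sum_{k=2}^T1/k\le\log T$ and
$\sum_{k\ge0}\mathbf 1_{\{k<\tau'\}}=\tau'$. For $\bar T<t\le T$, we obtain
\begin{equation}\label{eq:unroll}
\E[d_t]\le4\sigma^2(1-\alpha\beta)^{t-\bar T-1}+W+67\kappa\Lambda^2,
\qquad
W:=\frac B{\beta^2}\Bigl(\epsilon+\frac{4\bar T\log^2T}{T}\Bigr).
\end{equation}

We first use \eqref{eq:unroll} to bound $\Lambda$. We have
$\E\norm{\theta_t}^2\le2\sigma^2+2\E[d_t]$, and Lemma~\ref{lem:est} gives
$\E\norm{\hat b_t}^2\le2\sigma^2+3B$. Hence
\[
\Lambda^2\le2\sigma^2+3B+2\max_{t\le T}\E[d_t]
\le10\sigma^2+3B+2W+134\kappa\Lambda^2 .
\]
Since $134\kappa\le1/2$ and $\Lambda$ is finite, it follows that
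$\Lambda^2\le31C^2\sigma^2+4W$.

Now take $t=T$ in \eqref{eq:unroll}. The factor $(1-\alpha\beta)^{T-\bar T-1}$ is
at most $4\bar T/T$. This is trivial if $\bar T>T/4$, and otherwise the factor is
at most $e^{-\alpha\beta T/2}=T^{-2}$. Since $268\kappa\le1$, we arrive at
\[
\E[d_T]\le\frac{16\sigma^2\bar T}{T}+2W+2077\,C^2\sigma^2\kappa .
\]
Substituting the values of $W$ and $\kappa$ gives \eqref{eq:main}.
\end{proof}

\textbf{Two unspecified choices.} \citet{mm} leave two details of the algorithm
open. The proof above gives their bound however these are settled, since only the
constant $B$ in Lemma~\ref{lem:est} is affected.

First, suppose that $\check b_t$ is given some other value when $L>n$. In that case
$60u>1$, and thresholding alone gives
$\norm{\hat b_t-\bar b}^2\le2G_t^2+8\sigma_1^2=O(K\sigma_1^2u)$. This restores at
most their factor $K$.

Second, they take $C\ge1$ to be a universal constant large enough that, whenever
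$N\ge4L\tau$, each coordinate of $\check b_t-\bar b$ is at most $G_t/\sqrt K$ in
absolute value with probability at least $1-\delta$. Apart from fixing numerical
constants, we used $C\ge50$ only to exclude resets. For a smaller $C$ with their
property, a reset has probability at most $K\delta\le u$ when $N\ge4L\tau$. When
$N<4L\tau$, we have $n\le4L$, so $240u\ge1$ by \eqref{eq:u}. A reset leaves a
squared error of at most $\sigma_1^2$, so resets add at most $240\sigma_1^2u$ to
the bound in Step~2.

\end{document}
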